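# A Short Proof of the Sample Complexity of the Adaptive Acquisition Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive acquisition tree (AAT) of Cao and Leng (2025) groups users into bins and eliminates video cards until it finds a $(K,\varepsilon^H,\varepsilon^L)$-optimal set. We give a short, self-contained proof of its sample complexity, both for a single user and for all users. We compare the pooled least squares estimator with the average preference in a bin. Heterogeneity then becomes bounded noise, and the impurity estimator needs no analysis. One supermartingale handles all the randomness, including samples inherited through splits that depend on the rewards. Two features of the published statement need qualification, and we show why by example.

**Keywords:** pure exploration • transductive linear bandits • adaptive partitions • sample complexity

## 1. Introduction

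A video platform sees few responses from any one user, so it must pool users to learn which cards to recommend. AAT does this with a tree. It samples cards in each bin of users, splits the bins that look too heterogeneous, and removes poor cards from the others. The main result of Cao and Leng (2025), their Theorem 3, bounds the number of samples required.

Two obstacles separate this result from its counterpart for identical users. First, pooling biases the estimates. Cao and Leng bound the prediction error by an empirical impurity (their Theorem 1), prove three concentration bounds for an estimator of that impurity (Theorem 2), and transfer these to an individual user (Proposition 1). Second, a child bin inherits the very observations that selected it, so its data are not an independent sample.

In this paper, we treat both obstacles with one estimate. Our contributions are as follows.

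I. We prove both parts of the theorem from one probabilistic proposition and one deterministic proposition. The only outside results used are Hoeffding's lemma and Ville's inequality. The only property of the impurity estimator used is that it is nonnegative.

II. We drop the assumption that the squared noise is sub-Gaussian. We also show that the auxiliary sample size $\bar n_l$ can be zero in the bound for all users, and we give an explicit choice of it for a single user.

III. We identify two qualifications. For a single user, the algorithm's constants must reflect how many bins the splitting rule can choose from. For all users, the printed bin count $m_l$ must be replaced by its running maximum.

We worked from the published article without its online appendix. The main text does not specify the constant $C_3$ of the impurity test or Equation (15), which defines $\bar n_l$. We therefore treat both quantities as parameters and state which values suffice.

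Section 2 discusses earlier work. Section 3 gives the model and the two propositions, and Section 4 gives the algorithm and the theorem. Section 5 contains the examples, and Section 6 concludes. The proofs are in the appendix.

## 2. Literature Review

### 2.1. Multi-armed Bandits

The design criterion comes from Soare et al. (2014), and the elimination argument comes from Fiez et al. (2019). Cao and Leng (2025) adapt both to optimal sets and heterogeneous users. The model, algorithm, and theorem studied here are theirs, and we know of no proof of the theorem other than theirs. Li et al. (2025) study the related problem of finding all $\varepsilon$-best arms under misspecification. Within one bin, our viewpoint gives a linear bandit with a randomly drawn parameter, a model studied by Ezer et al. (2026).

### 2.2. Tree Algorithms

The closest antecedent of our argument is Perchet and Rigollet (2013), who treat each bin as a static bandit whose means are bin averages. We apply their idea to a transductive design with inherited samples. Controlling a selected leaf by a bound over all candidate leaves is familiar from Wager and Walther (2015). Our extension to real-valued cut points uses the sample compression idea of Littlestone and Warmuth (1986).

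## 3. Model

### 3.1. Problem Setup

Let $\mathcal X,\mathcal Z\subset\mathbb R^{d_p}$ be finite sets of exploration and target cards, with $\mathcal X$ spanning $\mathbb R^{d_p}$ and $|\mathcal Z|\ge2$. The user space $\mathcal U\subset\mathbb R^{d_u}$ is a product of intervals or finite sets. Let $\mathcal F_t$ be the history through round $t$. In round $t$, a user $U_t\sim\mathcal D$ arrives independently of $\mathcal F_{t-1}$. Showing card $X_t\in\mathcal X$ yields the reward
$$R_t=X_t^\top\theta(U_t)+\zeta_t .$$

A *bin* $B$ is the intersection of $\mathcal U$ with an axis-parallel box. Write $\omega(B)$ for its diameter and $\bar\theta(B)=\mathbb E[\theta(U)\mid U\in B]$ for its average preference. As this definition requires, the bins of the tree have positive probability.

**Assumption 1 (Boundedness).** *For all real $s$, $\mathbb E[e^{s\zeta_t}\mid\mathcal F_{t-1},U_t]\le e^{s^2/2}$. Moreover, $\omega(\mathcal U)\le\beta_{\mathcal U}$, and for all $x\in\mathcal X\cup\mathcal Z$ and $u\in\mathcal U$,*
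$$\|x\|_2\le\beta_{\mathcal X},\qquad \|\theta(u)\|_2\le\beta_\Theta,\qquad |x^\top\theta(u)|\le1 .$$

**Assumption 2 (Preference Divergence).** *For every bin $B$ of positive probability and every $u\in B$,*
$$\|\theta(u)-\bar\theta(B)\|_2\le \mathrm{div}(u)\,\omega(B),$$
*and $L_\Theta:=\sqrt2\,\sup_u\mathrm{div}(u)$ is positive and finite.*

Let $\Delta(z;u)=\max_{z'\in\mathcal Z}(z'-z)^\top\theta(u)$ be the *gap* of card $z$. Fix $K\ge1$ and $0\le\varepsilon^L<\varepsilon^H$.

**Definition 1 (Optimal Set).** A set $A\subseteq\mathcal Z$ is *$(K,\varepsilon^H,\varepsilon^L)$-optimal* for $u$ if it contains every card with gap at most $\varepsilon^L$, contains no card with gap above $\varepsilon^H$, and has at most $K$ elements.

For $|A|\ge 2$, let $\mathcal Y(A)=\{z-z':z,z'\in A,\ z\ne z'\}$ and
$$\rho(A)=\min_{\lambda}\max_{y\in\mathcal Y(A)}\|y\|^2_{H(\lambda)^{-1}},\qquad H(\lambda)=\sum_{x\in\mathcal X}\lambda_xxx^\top ,$$
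where $\lambda$ ranges over distributions on $\mathcal X$. For a singular matrix we use the pseudoinverse, and the norm is infinite outside its range. Set $\rho=0$ on singletons. Then $\rho$ is nondecreasing in $A$.

Given $A$ and $n\ge\nu(\epsilon)\ge1$, an *$\epsilon$-efficient rounding procedure* returns a list $x_1,\dots,x_n\in\mathcal X$ such that
$$\|y\|^2_{V^{-1}}\le(1+\epsilon)\rho(A)/n\quad\text{for all }y\in\mathcal Y(A),\qquad V=\sum_{i=1}^n x_ix_i^\top. \tag{1}$$
Such a procedure is an input to the algorithm. One exists with $\nu(\epsilon)=O(d_p/\epsilon^2)$ (Fiez et al. 2019).

### 3.2. Learning from Pooled Samples

Each live leaf of the tree has an epoch label $l\ge0$ and an active set $A$ with $|A|\ge2$. Given confidence levels $\delta_l$, define
$$a_l=2^{-(l+2)},\qquad \tau_l(A)=\frac{a_l}{4\sqrt{\rho(A)}},$$
$$n_l(A)=\max\left\{\left\lceil\frac{1+\epsilon}{\tau_l(A)^2}\log\frac{|A|^2}{\delta_l}\right\rceil,\ \lceil f_l(A)\rceil,\ \nu(\epsilon)\right\}. \tag{2}$$
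The *floor* $f_l\ge0$ is any nondecreasing function of $A$. It represents the auxiliary sample size of Cao and Leng. We also write
$$\Lambda_l(A):=\frac{n_l(A)\,\tau_l(A)^2}{1+\epsilon}\ \ge\ \log\frac{|A|^2}{\delta_l}. \tag{3}$$

When an epoch opens, the leaf computes a list of length $n=n_l(A)$ satisfying (1). Each arriving user is shown the first card on the list that still lacks an observation. The observations of the current epoch form the leaf's *batch*. If the leaf is split, each child inherits $l$, $A$, the list, and the observations whose users it contains. It then collects the missing observations.

A leaf *completes* the epoch when its batch is full and it is accepted. It then computes the least squares estimator $\hat\theta=V^{-1}\sum X_tR_t$ from its batch. We say that $B$ *errs in epoch $l$* if it completes that epoch and
$$y^\top(\hat\theta-\bar\theta(B))\ge 3a_l/4\quad\text{for some }y\in\mathcal Y(A).$$

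**Proposition 1 (Error at a Fixed Bin).** *Suppose Assumption 1 holds. Fix a bin $B$ and an epoch $l$, and suppose $\Lambda_l(A)\ge\kappa$ whenever $|A|\ge2$. Under any rules for splitting and acceptance,*
$$\mathbb P(B\text{ errs in epoch }l)\le\delta_le^{-\kappa}.$$

This probability is not conditioned on the tree selecting $B$. That is why inherited samples cause no difficulty.

### 3.3. Acceptance and Card Removal

Let $\hat I\ge0$ be the impurity estimator of Cao and Leng. Its square is the residual mean square of the batch minus the noise variance, read as zero if that difference is negative. Their correction term is
$$\varrho(u,B)=\frac{c}{\sqrt n}+4\beta_\Theta\beta_{\mathcal X}^2\,\mathrm{div}(u)\,\omega(B),\qquad c=C_3\sqrt{\log(1/\delta)}\ge0 .$$

**Condition 1 (Purity).** *A bin $B$ is pure for $u\in B$ if it passes one of the following tests, where $\tau=\tau_l(A)$:*

- *(D) $L_\Theta\beta_{\mathcal X}\,\omega(B)\le\tau$;*
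- *(E) $\hat I^2+\varrho(u,B)\le\tau^2$;*
- *(E′) $\hat I+\varrho(u,B)\le\tau$.*

Cao and Leng write the conservative estimate as in (E) in their Proposition 1 and as in (E′) in their Theorem 3, so we cover both. When (E′) is used, we take the upper bound $\beta_\Theta$ large enough that $4\beta_\Theta\beta_{\mathcal X}\ge1$.

On completing epoch $l$, a leaf replaces $A$ by
$$A'=\{z\in A:\ (z'-z)^\top\hat\theta<\varepsilon^L+a_l\ \text{ for all }z'\in A\}. \tag{4}$$

Call $A$ *$l$-valid* for $u$ if it contains every card with gap at most $\varepsilon^L$ and, when $l\ge1$, all its cards have gap below $\varepsilon^L+2^{-l}$. In particular, $\mathcal Z$ is $0$-valid.

**Proposition 2 (One Removal Step).** *Suppose Assumptions 1 and 2 hold. Let $B$ be pure for $u$ and complete epoch $l$ without erring. If $A$ is $l$-valid for $u$, then $A'$ is $(l+1)$-valid for $u$.*

## 4. Algorithm and Sample Complexity

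### 4.1. Splitting and Acceptance Rules

**4.1.1. Single user.** Fix $u$. Only the leaves containing $u$ matter. Cuts in epoch $l$ come from a prescribed finite set $\mathcal G_l$ of axis-parallel hyperplanes, with $\mathcal G_0\subseteq\mathcal G_1\subseteq\cdots$. The cells of $\mathcal G_l$ must pass (D) for $A=\mathcal Z$, and hence for every $A$. Let $M_l$ be the number of bins containing $u$ that these cuts can form.

For finite $\mathcal U$, this is no restriction: we allow every cut, and $M_l=M$ is constant. For continuous features, dyadic grids give $\log M_l=O(l+1)$ on a fixed instance. Unrestricted real cut points are treated in Proposition 3.

A leaf is accepted if it passes the chosen test (E) or (E′). It is also accepted if no available cut divides it, in which case it passes (D). Otherwise it is split by any available cut that divides it. The choice may depend on the rewards. In particular, it may maximize the *feature importance* of Cao and Leng, which is the decrease in residual mean square.

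**4.1.2. All users.** A leaf is accepted if it passes (D). Splitting starts from the bounding box of $\mathcal U$ and halves a longest side of the current box, with ties broken by index. This cut minimizes the total diameter of the two child boxes. Empty bins are discarded.

### 4.2. Algorithm

**Algorithm 1 (AAT).** Start with the leaf $\mathcal U$, label $l=0$, and $A=\mathcal Z$. Each live leaf repeats these steps.

1. Fill the batch as in Section 3.2.
2. If the leaf is not accepted, split it and continue with its children.
3. If it is accepted, apply (4), increase $l$ by one, and empty the batch. Then retire the leaf with output $A$ if $|A|=1$, or if $2^{-l}<\varepsilon^H-\varepsilon^L$ and $|A|\le K$.

Users in retired leaves are not sampled. As in Cao and Leng (2025), a leaf may also be split as soon as an epoch opens. In the version for all users, this happens only if (D) fails.

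### 4.3. Sample Complexity

Let $\Delta^K(u)$ be the $K$th smallest gap after one best card is set aside, with $\Delta^K(u)=\infty$ if $|\mathcal Z|\le K$. An optimal set exists exactly when $\Delta^K(u)>\varepsilon^L$, which we assume. Counting the best card as well would only weaken the bounds below.

Put $\mathcal S_0^*(u)=\mathcal Z$ and $\mathcal S_l^*(u)=\{z:\Delta(z;u)\le\varepsilon^L+2^{-l}\}$ for $l\ge1$. Define
$$l_{\max}(u)=\left\lfloor\log_2\frac1{\min\{\varepsilon^H-\varepsilon^L,\ \Delta^K(u)-\varepsilon^L\}}\right\rfloor,\qquad \bar n_l(u)=f_l(\mathcal S_l^*(u)),$$
$$h_l(u)=\left\lceil16\,\rho(\mathcal S_l^*(u))(1+\epsilon)\log(|\mathcal Z|^2/\delta_l)\,2^{2(l+2)}\right\rceil,$$
$$m_l=\Big(L_\Theta\beta_{\mathcal X}\beta_{\mathcal U}\,2^{l+5}\sqrt{\sup\nolimits_u\rho(\mathcal S_l^*(u))}\Big)^{d_u},\qquad \bar m_l=\max\{1,m_0,\dots,m_l\}.$$

Let $\mathcal P_l(u)$ be the bin containing $u$ that completes epoch $l$, let $N^l(\mathcal P_l(u))$ be its batch size, and let $e(u)$ be the last such epoch. In confidence levels, $l^2$ is read as $2$ when $l=0$.

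**Theorem 1 (Sample Complexity).** *Suppose Assumptions 1 and 2 hold, the rounding is $\epsilon$-efficient, and $\delta\in(0,1)$.*

I. *Single user. Use the rules of Section 4.1.1 with $\delta_l=9\delta/l^2$, and suppose*
$$\Lambda_l(A)\ge\log(20M_l)\quad\text{for all }l\text{ and all }A\text{ with }|A|\ge2. \tag{5}$$
*With probability at least $1-\delta$, Algorithm 1 returns a $(K,\varepsilon^H,\varepsilon^L)$-optimal set for $u$, and*
$$\sum_{l=1}^{e(u)}N^l(\mathcal P_l(u))\le\sum_{l=1}^{l_{\max}(u)}\max\{h_l(u),\lceil\bar n_l(u)\rceil,\nu(\epsilon)\}.$$

II. *All users. Use the rules of Section 4.1.2 with $\delta_l=\delta/(l^2\bar m_l)$ and any floor, including zero. Let $\bar l$, $\bar h_l$, and $\bar n_l$ be the suprema over $u$ of $l_{\max}(u)$, $h_l(u)$, and $\lceil\bar n_l(u)\rceil$, and suppose $\bar l<\infty$. With probability at least $1-\delta$, Algorithm 1 returns a $(K,\varepsilon^H,\varepsilon^L)$-optimal set for every user, and the number $N$ of samples in epochs $l\ge1$ satisfies*
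$$N\le\sum_{l=1}^{\bar l}\bar m_l\max\{\bar h_l,\bar n_l,\nu(\epsilon)\}.$$

As in the published theorem, the sums start at $l=1$. The same proof bounds the cost of epoch $0$ by the corresponding $l=0$ term. We now compare the two statements.

1. *Part I is the published bound, and (5) specifies how large its constants must be.* The impurity test can be passed only if $c/\sqrt n\le\tau^2$ under (E), or $c/\sqrt n\le\tau$ under (E′). For $c\ge1$, either inequality gives $n\tau^2\ge c$. For finite $\mathcal U$, every floor that makes the test passable therefore satisfies (5) once $c\ge(1+\epsilon)\log(20M)$. For dyadic grids, (E) gives $n\tau^2\ge c^2/\tau^2=256\,c^24^l\rho(A)$, so again one large constant serves all epochs. We have not checked the particular $C_3$ of the online appendix against this requirement.

2. *The constant $C_3$ can be dispensed with.* The floor $f_l(A)=(1+\epsilon)\tau_l(A)^{-2}\log(20M_l)$ satisfies (5) even when $c=0$. It is linear in $4^l\rho(A)$, whereas passing (E) with $c>0$ takes a batch that is quadratic in this quantity.

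3. *Part II is the published bound whenever $1\le m_0\le\dots\le m_{\bar l}$.* In general, the running maximum is needed because bins are never merged.

The finite set of cuts in Part I can be exchanged for a finite horizon.

**Proposition 3 (Unrestricted Cut Points).** *In Part I, allow arbitrary axis-parallel cuts and accept only bins that are pure for $u$. Fix $T\ge1$, and replace (5) by $\Lambda_l(A)\ge2\log20+4d_u(2+\log T)$. With probability at least $1-\delta$, the sample bound holds for the epochs completed by round $T$, and any set returned for $u$ by then is optimal.*

## 5. Examples

The first example shows that Part I needs a requirement such as (5). The second shows that $m_l$ need not bound the number of bins. In both, $\beta_{\mathcal X}=\beta_\Theta=\beta_{\mathcal U}=1$, $K=1$, $\varepsilon^L=0$, and $\varepsilon^H=1/2$.

**Example 1 (Splitting on Noise).** Let $\mathcal X=\{1\}$, $\mathcal Z=\{1,-1\}$, and $\theta\equiv1/8$. The noise is a fair random sign, and users are uniform on $\{0,d_u^{-1/2}\}^{d_u}$. Fix $c$ and the first batch size $n$ with $c/\sqrt n<\tau_0(\mathcal Z)^2$, and let $d_u\to\infty$.

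The residual mean square never exceeds $1$, so $\hat I=0$. Any positive constant is a valid $\mathrm{div}$. Choose it so that the root fails (E) and its children, which have smaller diameter, pass.

Both noise signs occur in the root's batch with probability $1-2^{1-n}$. In that case, with probability tending to one, some coordinate separates them. Exactly these cuts leave no residual, so feature importance selects one of them, say the first. By symmetry, the child containing $u$ receives the negative signs with probability $1/2$.

Keeping the negative signs and redrawing the others produces independent signs with mean $-1/2$. By Hoeffding's inequality, their average exceeds $-1/4$ with probability at most $e^{-n/32}$. Otherwise $\hat\theta\le-1/8$ in that child, and (4) removes the best card. The failure probability is thus at least $1/2-2^{-n}-e^{-n/32}-o(1)$. Hence $C_3$ and the batch size cannot both be independent of the available cuts.

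**Example 2 (Inherited Bins).** Let $\mathcal X=\{e_1,\gamma e_2\}$ with $0<\gamma<1$, and let $\mathcal Z=\{e_1,0.9e_1,e_2\}$. Take $\theta\equiv e_1$, $\mathrm{div}\equiv1$, no noise, and users uniform on $[0,1]$.

For $l\ge1$, the set $\mathcal S_l^*(u)$ omits $e_2$, so the printed $m_l$ and $\bar h_l$ do not depend on $\gamma$. However, $\rho(\mathcal Z)\ge\gamma^{-2}$, so (D) forces at least $1/\gamma$ bins in epoch $0$. Each keeps two cards and samples again in epoch $1$. Thus $N\ge1/\gamma$. For small $\gamma$, this violates the printed bound for any $\bar n_l$ that stays bounded as $\gamma\to0$.

## 6. Conclusion

The guarantee for AAT rests on two facts. Least squares on a pooled batch estimates the bin's average preference, and the diameter term in each acceptance test keeps that average close to the user's own preference. The estimated impurity can guide the choice of cuts, but its accuracy plays no part in correctness. We leave open whether the feature importance rule with unrestricted real cut points admits a guarantee with no dependence on the horizon.

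## Appendix. Proofs

We use two classical facts.

- *Hoeffding's lemma* (Hoeffding 1963). If $Y$ has mean zero and lies in an interval of length $2$, then $\mathbb E e^{sY}\le e^{s^2/2}$ for all real $s$.
- *Ville's inequality* (Ville 1939). A nonnegative supermartingale that starts at $1$ ever reaches level $b>0$ with probability at most $1/b$.

### A. Proof of Proposition 1

Call a round *open* if, at its start, $B$ lies inside a live leaf with label $l$. If no round is open, then $B$ cannot err. Otherwise, condition on the history at the start of the first open round. This fixes $A$, the list, $V$, and $\Lambda=\Lambda_l(A)$, because splits do not change them.

Let $J_t=1$ if round $t$ is open and $U_t\in B$, and let $J_t=0$ otherwise. By the inheritance rule, if $B$ completes epoch $l$, its batch consists exactly of the rounds with $J_t=1$. For these rounds, put
$$\xi_t=R_t-X_t^\top\bar\theta(B)=X_t^\top\big(\theta(U_t)-\bar\theta(B)\big)+\zeta_t .$$

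Given $\mathcal F_{t-1}$ and $J_t=1$, the card $X_t$ is determined and $U_t$ has law $\mathcal D(\cdot\mid B)$. The first summand is therefore centered and lies in an interval of length $2$. Integrating first over $\zeta_t$ and then over $U_t$, Assumption 1 and Hoeffding's lemma give
$$\mathbb E[e^{s\xi_t}\mid\mathcal F_{t-1},J_t=1]\le e^{s^2}\quad\text{for all real }s .$$

Fix $y\in\mathcal Y(A)$, and set $w_t=y^\top V^{-1}X_t$ and $s=4\Lambda/a_l$. Then
$$W_t=\exp\Big(\sum_{i\le t:\,J_i=1}\big(sw_i\xi_i-s^2w_i^2\big)\Big)$$
is a nonnegative supermartingale starting at $1$. If $B$ completes the epoch, summing over its batch and using (1) and (3) gives
$$\sum w_t\xi_t=y^\top(\hat\theta-\bar\theta(B)),\qquad \sum w_t^2=\|y\|_{V^{-1}}^2\le\frac{a_l^2}{16\Lambda}. \tag{6}$$

An error in direction $y$ thus forces $\log W_t\ge3\Lambda-\Lambda=2\Lambda$ at completion. By Ville's inequality, a union bound over $y$, and (3), the probability of an error is at most
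$$|A|^2e^{-2\Lambda}\le\delta_le^{-\Lambda}\le\delta_le^{-\kappa}.\qquad\square$$

### B. Proof of Proposition 2

Let $v=\theta(u)-\bar\theta(B)$. Each test implies $\beta_{\mathcal X}\|v\|_2\le\tau$:

- Under (D), this follows directly from Assumption 2.
- Under (E), multiplying the bounds $\|v\|_2\le2\beta_\Theta$ and $\|v\|_2\le\mathrm{div}(u)\omega(B)$ gives $\beta_{\mathcal X}^2\|v\|_2^2\le\varrho\le\tau^2$.
- Under (E′), the normalization $4\beta_\Theta\beta_{\mathcal X}\ge1$ gives $\beta_{\mathcal X}\|v\|_2\le\varrho\le\tau$.

Let $H$ be the design matrix attaining $\rho(A)$. For $y\in\mathcal Y(A)$, the Cauchy–Schwarz inequality yields
$$|y^\top v|\le\|y\|_{H^{-1}}\|v\|_H\le\sqrt{\rho(A)}\,\beta_{\mathcal X}\|v\|_2\le a_l/4 .$$
Because $B$ does not err and $\mathcal Y(A)$ is symmetric, $|y^\top(\hat\theta-\theta(u))|<a_l$ for all $y\in\mathcal Y(A)$.

If $\Delta(z;u)\le\varepsilon^L$, then $z\in A$ and $(z'-z)^\top\hat\theta<\varepsilon^L+a_l$ for all $z'\in A$, so $z\in A'$. Also, $A$ contains a best card $z^*$ for $u$, so every $z\in A'$ satisfies
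$$\Delta(z;u)<(z^*-z)^\top\hat\theta+a_l<\varepsilon^L+2a_l=\varepsilon^L+2^{-(l+1)}.\qquad\square$$

### C. Proof of Theorem 1

Under either set of rules, accepted bins are pure, and an epoch involves only finitely many splits. Bins have positive probability, so almost surely every epoch that opens is completed.

**Consequences of no error.** Suppose no bin on the path of $u$ errs. By Proposition 2 and induction, the active set at label $l$ is $l$-valid for $u$. It therefore lies in $\mathcal S_l^*(u)$, and (2) gives
$$N^l(\mathcal P_l(u))\le\max\{h_l(u),\lceil\bar n_l(u)\rceil,\nu(\epsilon)\}. \tag{7}$$

At any label $l\ge1$ with $l>l_{\max}(u)$, we have $2^{-l}<\varepsilon^H-\varepsilon^L$. Moreover, every active card has gap below $\Delta^K(u)$, and at most $K$ cards have such a gap. The leaf therefore retires, so no epoch beyond $\max\{0,l_{\max}(u)\}$ is run. Whenever the leaf retires, validity and the retirement rule give the three properties in Definition 1.

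**Part I.** The bin $\mathcal P_l(u)$ belongs to a fixed family of $M_l$ bins. By Proposition 1 and (5), the probability of any error on the path is at most
$$\sum_{l\ge0}M_l\,\frac{\delta_l}{20M_l}=\frac{9\delta}{20}\Big(\frac12+\frac{\pi^2}6\Big)<\delta .$$
Summing (7) proves the claim.

**Part II.** All possible bins lie in one fixed bisection tree. Its root box has diameter at most $\beta_{\mathcal U}$, because $\mathcal U$ is a product. Halving a side of length $r$ lowers the squared diameter by $3r^2/4$, and the longest-side rule takes these decrements in decreasing order. After $kd_u$ cuts, it has therefore done at least as well as halving each side $k$ times. Boxes at depth $kd_u$ thus have diameter at most $2^{-k}\beta_{\mathcal U}$.

Let $k_l\ge0$ be the largest integer with $2^{k_ld_u}\le\bar m_l$, and let $\mathcal T_l$ be the set of nodes of depth at most $k_ld_u$. Then $\mathcal T_l\subseteq\mathcal T_{l+1}$ and $|\mathcal T_l|<2\bar m_l$. By (3), Proposition 1 applies with $\kappa=\log(4/\delta_l)$. The probability that, for some $l$, a node of $\mathcal T_l$ errs in epoch $l$ is at most
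$$\sum_{l\ge0}2\bar m_l\,\frac{\delta_l^2}4\le\frac{\delta^2}2\Big(\frac14+\frac{\pi^4}{90}\Big)<\delta .$$

Outside this event, we show by induction that every bin in epoch $l$ lies in $\mathcal T_l$ and has an active set that is $l$-valid for all its users. This holds for the bins that open the epoch: for $l=0$ trivially, and afterward by the induction hypothesis and Proposition 2. Splitting preserves validity. Finally, a bin at depth $k_ld_u$ with a valid active set satisfies
$$\frac{L_\Theta\beta_{\mathcal X}\,\omega(B)}{\tau_l(A)}\le L_\Theta\beta_{\mathcal X}\beta_{\mathcal U}\,2^{l+4-k_l}\sqrt{\rho(A)}\le\frac{m_l^{1/d_u}}{2^{k_l+1}}<1 .$$
It passes (D) and is not split in epoch $l$. This completes the induction.

Hence no bin errs, every user receives an optimal set, and no epoch beyond $\max\{0,\bar l\}$ is run. The bins that complete epoch $l$ are disjoint nodes of $\mathcal T_l$, so there are at most $2^{k_ld_u}\le\bar m_l$ of them. By inheritance, each sample of epoch $l$ ends in exactly one of their batches. Summing (7) over these bins and over $l$ proves the claim. $\square$

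### D. Proof of Proposition 3

Fix $l$ and a tuple $\mathbf t\in\{1,\dots,T\}^{2d_u}$. Condition on the users in these rounds, and let $B$ be the smallest bin containing them and $u$. The other users remain independent with law $\mathcal D$. The noise bound also persists, because future users are independent of the past. If $\mathcal D(B)=0$, set $\bar\theta(B)=\theta(u)$. In that case, almost surely no other user falls in $B$.

Define $W_t$ as in Appendix A, but with $\zeta_t$ in place of $\xi_t$ for the rounds in $\mathbf t$. It is still a supermartingale.

Suppose $\mathcal P_l(u)$ completes its epoch by round $T$, and $\mathbf t$ lists rounds of its batch at which each user coordinate is smallest and largest. Then $B\subseteq\mathcal P_l(u)$, and the batch consists of the rounds with $J_t=1$. Each modified term differs from $\xi_t$ by at most $2$. By (6) and the Cauchy–Schwarz inequality, the modification changes $\log W_t$ by at most
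$$2s\sqrt{2d_u}\,\frac{a_l}{4\sqrt\Lambda}=\sqrt{8d_u\Lambda}\le\frac\Lambda2+4d_u .$$

The probability that this situation occurs with $y^\top(\hat\theta-\bar\theta(B))\ge3a_l/4$ for some $y\in\mathcal Y(A)$ is therefore at most $\delta_l/(20T^{2d_u})$. Indeed, Ville's inequality gives the conditional bound $|A|^2e^{-3\Lambda/2+4d_u}\le\delta_le^{-\Lambda/2+4d_u}$. The sum over $\mathbf t$ and $l$ is below $\delta$.

Appendix B uses purity only as an upper bound on the diameter, and $\omega(B)\le\omega(\mathcal P_l(u))$. Its argument thus applies with $\bar\theta(B)$ and shows that every epoch completed by round $T$ preserves validity. The consequences derived at the start of Appendix C finish the proof. $\square$
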